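\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tto}{\twoheadrightarrow}
\newcommand{\tfrom}{\twoheadleftarrow}
\newcommand{\reach}{\succcurlyeq}
\newcommand{\clean}{\Rrightarrow}

\begin{document}

\title{Finite Left-Linear Non-Erasing Rewrite Systems with One-Step Closed
Critical Pairs Are Confluent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-Erasing Systems with One-Step Closed Critical Pairs}
\institute{}
\maketitle

\begin{abstract}
We prove that a finite, left-linear, non-erasing term rewrite system is
confluent if the two terms of each critical pair are equal or related by a
single rewrite step, in either direction. For such systems this answers the
second and third of L\'evy's three questions in Problem~13 of the RTA list of
open problems. Rules may be duplicating and non-terminating, and closing steps
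may occur at any position. The proof first factors out a ground subsystem, after
which every redex is an infinite tree. It then eliminates peaks by counting
steps along traces of variables.

\keywords{Term rewriting \and Confluence \and Critical pairs.}
\end{abstract}

\section{Introduction}

Let $(s,t)$ be a critical pair of a left-linear term rewrite system (TRS), with
$s$ the result of the outer step and $t$ that of the inner step.
Huet~\cite{Huet} proved that the system is confluent if $t$ always rewrites to
$s$ in one parallel step. In Problem~13 of the RTA list~\cite{RTA}, L\'evy asks
whether confluence also follows if, for all critical pairs,
\begin{enumerate}
\item $s$ rewrites to $t$ in one parallel step; or if
\item $s \to^= t$; or if
\item $s \to^= t$ or $t \to^= s$.
\end{enumerate}
The list singles out the third question, because a positive answer justifies
completion without any termination check. We answer the second and third
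questions positively for finite \emph{non-erasing} systems, in which the two
sides of each rule have the same variables (Theorem~\ref{thm:main}). In place of
finiteness, a bound on the depth of left-hand sides suffices. We do not settle
the first question, nor the other two for erasing systems in general.

For linear systems the third condition implies Huet's strong closedness, so the
difficulty is duplication. Closing an overlap turns two steps into at most one,
but moving a step across a duplicating step turns it into many. The usual remedy
is to treat the copies as one parallel step or multistep. This fails when a
closing step starts from the outer reduct (Example~\ref{exa:multi}).

Our idea is to weigh each step by the number of \emph{threads} beneath it, a
thread being the trace of a variable occurrence through a whole conversion. The
copies of a step then share its weight, and closing an overlap loses weight,
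provided the inner redex contains a variable. Ground redexes have weight zero,
and most of the work goes into dealing with them. After stating the result in
Section~\ref{sec:main}, we construct in Section~\ref{sec:ground} a ground
subsystem modulo which every redex is an infinite tree. Cutting off these trees
puts a variable beneath every redex. Right-hand sides can still create new ground
subterms, but we show in Section~\ref{sec:threads} that these never give rise to
an overlap while a suitably chosen peak is being resolved.

Huet's theorem has been extended in its own direction by Toyama~\cite{Toyama}
and van Oostrom~\cite{Oostrom}. Criteria based on simultaneous or parallel
critical pairs~\cite{Okui,SH} allow more liberal closings, but impose conditions
on more peaks. For the opposite direction, Oyamaguchi and Ohta~\cite{OO97,OO04}
obtained partial solutions by restricting the positions of closing steps, and
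Oyamaguchi and Hirokawa~\cite{OH} by restricting the subsystem of closing rules.
Our starting point is the work of Hirokawa, Nagele, van Oostrom and
Oyamaguchi~\cite{HNOO}. Their hot-decreasingness admits steps from the outer
reduct if these have smaller labels than the outer step. Their
critical-pair-closing systems admit arbitrary conversions in a confluent
subsystem, if its duplicating rules terminate relative to the whole system. Our
theorem needs no condition on positions, labels or termination. To our knowledge
it is new already for the second question.

Several ingredients are borrowed. From~\cite{HNOO} we take the view of a critical
peak as the join of two patterns. Rewriting conversions into valleys is the
method of~\cite{BDH}, and our traces are those of the usual descendant
relation~\cite[Chapter~8]{Terese}. The choice of the ground subsystem is modelled
on ground completion~\cite{Snyder}. Working over a finite subterm-closed set of
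terms, and normalising the source of a root step by inner steps, are also
features of the reduction graph method of Sakai, Ogawa and
Oyamaguchi~\cite{SOO}. For standard notions we refer to~\cite{BN,Terese}.

\section{Preliminaries on overlap and ground systems}
\label{sec:prelims}

\subsubsection{Overlap}
In a rule $\ell \to r$, the term $\ell$ is not a variable and contains all
variables of $r$. The rule is \emph{non-erasing} if $r$ also contains all
variables of $\ell$. We write $\tto$ for many-step rewriting, and
$s \leftrightarrow^= t$ if $s = t$, $s \to t$ or $t \to s$. The \emph{depth} of a
position is its length. Two steps from the same term \emph{overlap} if one
applies a rule $\ell \to r$ at a position $p$ and the other takes place at $pq$,
for a function position $q$ of $\ell$. Their targets are then equal, or of the
form $C[s\sigma]$ and $C[t\sigma]$ for a critical pair $(s,t)$~\cite{Huet}.

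\subsubsection{Ground systems}
For a set $\G$ of ground rules we write $=_\G$ for convertibility. The set is
\emph{orthogonal} if no left-hand side is a subterm of the left-hand side of
another rule. Two different $\G$-steps from a term are then at parallel
positions, and commute. Hence $\G$ is confluent, and a term having a $\G$-normal
form is $\G$-terminating. Moreover, when one $\G$-reduction is projected over
another, each of its steps either vanishes or keeps its position.

\begin{definition}
Let $\G$ be an orthogonal set of ground rules. A term is \emph{dead} if it is
ground and has a $\G$-normal form, and \emph{live} otherwise. A term
$f(t_1,\dots,t_n)$ is \emph{compound} if some $t_i$ is live.
\end{definition}

\begin{proposition}\label{prop:live}
\begin{enumerate}
\item Terms related by $=_\G$ are both dead or both live. A term with a live
subterm is live.
\item If $u$ is live, every $\G$-reduct of $C[u]$ has the form $C'[u']$ with
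$C \tto_\G C'$ and $u \tto_\G u'$. In particular, $\G$-reducts of a compound term
are compound and have the same root symbol.
\end{enumerate}
\end{proposition}
\begin{proof}
The first item holds because $\G$ is confluent and dead terms are terminating.
For the second, the proper subterms of a $\G$-redex are ground normal forms, so
no step takes place strictly above a live subterm. \qed
\end{proof}

\section{Confluence by one-step closedness}
\label{sec:main}

\begin{definition}
A TRS is \emph{one-step closed} if $s \leftrightarrow^= t$ for each of its
critical pairs $(s,t)$.
\end{definition}
In such a TRS the targets of any two overlapping steps are related by
$\leftrightarrow^=$. For finite systems the condition is decidable.

\begin{theorem}\label{thm:main}
A left-linear, non-erasing, one-step closed TRS is confluent if it is finite or,
more generally, if its left-hand sides have bounded depth.
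\end{theorem}
The proof occupies Sections~\ref{sec:ground} and~\ref{sec:threads}. We first look
at some examples and consequences.

\begin{example}\label{exa:run}
Consider the TRS
\[
\begin{array}{l@{\qquad}l}
\varrho_1\colon f(g(x)) \to f(h(d(x))) &
\varrho_2\colon g(x) \to h(k(x,x,d(c))) \\
\varrho_3\colon d(x) \to k(x,x,d(c))
\end{array}
\]
Its only non-trivial critical pair comes from $\varrho_2$ overlapping
$\varrho_1$. It is closed by $f(h(d(x))) \to f(h(k(x,x,d(c))))$, so the system is
confluent. The closing step starts from the outer reduct, lies strictly below the
position of the overlap, and uses a duplicating, non-terminating rule.
\end{example}

\begin{example}\label{exa:multi}
The TRS with rules
\[
f(a,a) \to b \qquad a \to c \qquad b \to f(c,a) \qquad b \to f(a,c) \qquad
f(c,a) \to f(a,c)
\]
is one-step closed. The term $f(a,a)$ has parallel steps to $b$ and to the normal
form $f(c,c)$, but there is no multistep from $b$ to $f(c,c)$. So one-step
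closedness gives the diamond property neither for parallel steps nor for
multisteps.
\end{example}

\begin{example}
One step cannot be replaced by two, even for ground systems. For the rules
$c \to h(c)$, $h(c) \to k(c)$ and $k(c) \to h(c)$, the outer reduct of each
non-trivial critical pair rewrites to the inner one in two steps. Yet the reducts
$h(h(c))$ and $k(h(c))$ of $c$ keep their root symbols forever.

Left-linearity cannot be dropped either. The following non-erasing variant of an
example in~\cite{Huet} has no non-trivial critical pairs: $f(x,x) \to a(x)$,
$f(x,g(x)) \to b(x)$, $c \to g(c)$. Here $f(c,c)$ reduces to $a(c)$ and $b(c)$,
which are not joinable.
\end{example}

For equations having the same variables on both sides we obtain the application
to completion that motivates L\'evy's third question.

\begin{corollary}
Start from a finite non-erasing TRS, and repeatedly pick a critical pair not
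related by $\leftrightarrow^=$ and add it as a rule, in either direction. If
after finitely many additions no such pair is left and the system is left-linear,
then it is confluent and has the original conversion relation.
\end{corollary}
\begin{proof}
Non-erasing steps preserve the set of variables, so all added rules are
non-erasing. Their sides are convertible. Theorem~\ref{thm:main} applies. \qed
\end{proof}

Erasing rules can be added as long as they overlap only trivially.

\begin{corollary}
A finite, left-linear, one-step closed TRS is confluent if every critical pair
arising from an erasing rule is trivial, and every non-trivial critical pair is
closed by a step of a non-erasing rule.
\end{corollary}
\begin{proof}
The non-erasing rules are confluent by Theorem~\ref{thm:main}. Two left-linear
systems commute if all critical pairs between them are trivial~\cite{Toyama}. So
the erasing rules commute with themselves and with the non-erasing ones, and the
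union of two commuting confluent systems is confluent. \qed
\end{proof}

\section{Eliminating ground redexes}
\label{sec:ground}

From now on $\R$ satisfies the assumptions of Theorem~\ref{thm:main}, and all
positions in its left-hand sides have depth at most $\delta$. We fix convertible
terms $s_*$ and $t_*$, which we must show to be joinable. Replacing their
variables by fresh constants, we may assume that they are ground.

\subsubsection{Choosing a ground subsystem}
By an \emph{instance} we mean a ground instance of a rule of $\R$. For a finite
set $\E$ of instances, call an $=_\E$-class a \emph{core class} if it contains a
subterm of $s_*$, of $t_*$, or of a side of a rule in $\E$. Among the finite sets
$\E$ with $s_* =_\E t_*$, choose one, $\E_0$, with the fewest core classes. We
write $\equiv$ for $=_{\E_0}$, and $U_0$ for the union of its core classes.

\begin{lemma}\label{lem:core}
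The set $U_0$ is closed under subterms. If $s \to_\R t$ with $s,t \in U_0$, then
$s \equiv t$.
\end{lemma}
\begin{proof}
Each core class contains a term all of whose subterms are in $U_0$. This property
is preserved by an $\E_0$-step from $C[u]$ to $C[v]$, taken in either direction:
a subterm of $C[v]$ is a subterm of $v$, or is $\equiv$-related to a subterm of
$C[u]$. This proves the first claim. For the second, all subterms of the redex
and the contractum are in $U_0$. So adding this instance to $\E_0$ creates no new
core class, and by minimality it cannot merge two core classes. \qed
\end{proof}

Consider the finite sets of instances that generate $\equiv$ and have all their
sides in $U_0$. The set $\E_0$ is one of them. Let $N$ be the least size of such
a set, and call those of size $N$ \emph{bases}. To a basis $\E$ and an orthogonal
subset $\G \subseteq \E$ associate the list of the sizes of the left-hand sides
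of $\G$, in non-decreasing order and padded with $\infty$ to length $N$. We fix
$\E$ and $\G$ such that this list is lexicographically least. The words dead,
live and compound refer to this $\G$. Note that $\G$-steps are $\R$-steps.

\begin{lemma}\label{lem:productive}
For every $k$, a $\G$-reduction has only finitely many steps at depth at most
$k$. Every live term other than a variable has a compound $\G$-reduct.
\end{lemma}
\begin{proof}
Suppose the first claim fails, and take the least depth at which there are
infinitely many steps. Eventually there are no steps at smaller depths. As $\G$
is finite, some rule $L \to R$ is then applied twice at the same position, so
$R \tto_\G L$. Let $u$ be the first term of this reduction that contains $L$. The
rule $L \to R$ is not used before $u$. If $u = L$, that rule is therefore
redundant in $\E$, contradicting the minimality of $N$. Otherwise
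$L \to_\G^+ u$ with $L$ a proper subterm of $u$, so $L$ is live and $u$ is
compound. Then the reduct $L$ of $u$ is compound, which is impossible for a
$\G$-redex.

A non-ground term other than a variable is compound. A live ground term has an
infinite $\G$-reduction, which by the first claim eventually stays below the
root. At that point some argument is live. \qed
\end{proof}

\subsubsection{Runs}
We now try to clear a given $\R$-step of all $\G$-redexes that overlap it. A
\emph{root pair} is a pair of terms $(s,t)$ together with an $\R$-step at the
root from one of them, the \emph{source}, to the other, the \emph{target}.

\begin{definition}\label{def:run}
A \emph{run} is a maximal sequence of root pairs built by the following moves.
Let the current pair have source $\ell\sigma$ and target $r\sigma$, for
$\ell \to r \in \R$.
\begin{enumerate}
\item[(a)] If $\ell\sigma$ has a $\G$-redex at a function position of $\ell$,
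contract one, leaving the other component unchanged. By one-step closedness the
components are now related by $\leftrightarrow^=_\R$. If they are equal, the run
ends \emph{trivially}. Otherwise the pair is $(C[s'],C[t'])$ for a root pair
$(s',t')$, with which the run continues.
\item[(b)] Otherwise, if $x\sigma$ is dead but not in $\G$-normal form for some
variable $x$ of $\ell$, change $\sigma$ by performing a $\G$-step in $x\sigma$.
\end{enumerate}
If neither move applies, the run ends. It ends \emph{stably} if $x\sigma$ is live
for some variable $x$ of $\ell$. If not, the source is a ground $\G$-normal form,
and the run ends \emph{dead}.
\end{definition}
For a run $(s_0,t_0),(s_1,t_1),\dots$ and $i \leqslant j$, composing the contexts
removed by the moves~(a) gives a context $C_{ij}$ with
\begin{equation}\label{eq:run}
s_i \tto_\G C_{ij}[s_j] \qquad\text{and}\qquad t_i \tto_\G C_{ij}[t_j].
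\end{equation}

\begin{example}
Runs can be infinite. Take the rules $c \to g(g(c))$ and $g(c) \to g(g(c))$, with
$\G$ consisting of the first. Move~(a) turns $(g(c),g^2(c))$ into
$(g^3(c),g^2(c))$. Removing the context $g(\Box)$ gives $(g^2(c),g(c))$, which is
the initial pair reversed.
\end{example}

The reversal in this example is forced, and it makes infinite runs harmless.
Write $s \reach t$ if for every $s' =_\G s$ there is a $t' =_\G t$ with
$s' \tto_\R t'$. This is a preorder containing $=_\G$.

\begin{lemma}\label{lem:infinite}
In an infinite run, for every $i$ the depth of the hole of $C_{ij}$ tends to
infinity with $j$, the terms $s_i$ and $t_i$ are live, and
$s_i \reach t_i \reach s_i$. For large $i$ they are ground.
\end{lemma}
\begin{proof}
Dead terms are $\G$-terminating, so there are infinitely many moves~(a). Each
performs a $\G$-step at depth at most $\delta$ in one component. If from some
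point on they all removed the empty context, one component would have a
$\G$-reduction contradicting Lemma~\ref{lem:productive}. So the depth of the hole
tends to infinity. As $\G$-steps neither create nor move variable occurrences,
(\ref{eq:run}) shows that the pairs are eventually ground.

We claim that each component is the source in infinitely many moves~(a). Source
and target are only exchanged by such moves, so otherwise one component is
eventually always the target. It then changes only by $\G$-steps inside dead
subterms and by passing to proper subterms, the latter infinitely often. But
$\G$-steps inside dead subterms form a terminating relation closed under
contexts, and the union of such a relation with the proper superterm relation is
terminating. This proves the claim. It follows that $s_i$ and $t_i$ have infinite
$\G$-reductions, so they are live.

To show $s_i \reach t_i$, let $u =_\G s_i$ and let $v$ be a common $\G$-reduct.
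Choose $j \geqslant i$ such that $s_j$ is the source and the hole of $C_{ij}$ is
deeper than all steps of $s_i \tto_\G v$. Projecting that reduction over
$s_i \tto_\G C_{ij}[s_j]$ gives a reduction without steps at or below the hole.
By Proposition~\ref{prop:live} it ends in $C'[s_j]$ with $C_{ij} \tto_\G C'$.
Hence
\[
u \tto_\G v \tto_\G C'[s_j] \to_\R C'[t_j] =_\G C_{ij}[t_j] =_\G t_i .
\]
The proof of $t_i \reach s_i$ is symmetric. \qed
\end{proof}

Runs that end dead are taken care of by the choice of $\G$.

\begin{lemma}\label{lem:dead}
If $s \equiv t$ and $s$ is dead, then $s =_\G t$.
\end{lemma}
\begin{proof}
We show that both sides of every rule $e \in \E \setminus \G$ are live. Then the
only $\E$-steps that apply to a dead term, in either direction, are $\G$-steps.
These lead to dead terms again, and the lemma follows.

Take a run starting from $e$. By (\ref{eq:run}) and Lemma~\ref{lem:core} its
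pairs consist of $\equiv$-related terms of $U_0$. It does not end trivially,
since $e$ is not redundant in $\E$. Suppose it ends dead, with source $L$ and
target $R$. By (\ref{eq:run}), replacing $e$ by $L \to R$ yields a basis again.
Let $\G'$ consist of $L \to R$ and those rules of $\G$ whose left-hand side does
not contain $L$. Since $L$ is a $\G$-normal form, $\G'$ is orthogonal and the
omitted left-hand sides are strictly larger than $L$. So the list of $\G'$ is
lexicographically smaller than that of $\G$, a contradiction.

Thus the run is infinite or ends stably. In the first case we conclude by
Lemma~\ref{lem:infinite}. In the second, both terms of the last pair contain a
live $x\sigma$, because $\R$ is non-erasing, and we conclude by (\ref{eq:run}).
\qed
\end{proof}

\subsubsection{Stable rules}
By Lemma~\ref{lem:dead}, each core class is entirely dead or entirely live. We
provide infinitely many variables for each \emph{live} core class. Let $U$ be the
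set of terms that become members of $U_0$ when each variable is replaced by a
member of its class. The core class so obtained does not depend on the members
chosen, and is called the \emph{class} of the term. A term in $U$ is live if and
only if its class is. The set $U$ is closed under subterms, and under replacing a
subterm by a term of the same class. By Lemma~\ref{lem:core}, an $\R$-step
between terms of $U$ preserves the class. A run that starts in $U$ stays in $U$.

\emph{Henceforth terms are in $U$ and substitutions preserve classes.} In
particular, substitutions map variables to live terms.

\begin{definition}
A rule $\ell \to r$ is \emph{stable} if $\ell$ is a non-ground $\G$-normal form,
and the rule is obtained from a rule of $\R$ by substituting ground terms for
some variables and renaming the others injectively. The relation $\approx$ is the
least congruence that contains $\G$ and all ground pairs occurring in infinite
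runs in $U$.
\end{definition}
A stable rule is left-linear and non-erasing, and the ground subterms of its
left-hand side are dead. Its right-hand side may have live ground subterms. The
congruence $\approx$ is generated by $\equiv$-related ground pairs. So it is
closed under substitution, and it preserves classes and the positions of
variables.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item If $s \approx t$ then $s \reach t$. If $\ell \to r$ is stable then
$C[\ell\sigma] \reach C[r\sigma]$.
\item If $f(s_1,\dots,s_n) \approx g(t_1,\dots,t_m)$ and both terms are compound,
then $f = g$ and $s_i \approx t_i$ for all $i$.
\item If $s \leftrightarrow^=_\R t$, then $s \approx t$ or, possibly after
exchanging $s$ and $t$, we have $s \approx C[\ell\sigma]$ and
$t \approx C[r\sigma]$ for some stable rule $\ell \to r$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item By confluence of $\G$ and Proposition~\ref{prop:live}(2), if $s$ is live
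and $s \reach t$ then $C[s] \reach C[t]$. So the first claim follows from
Lemma~\ref{lem:infinite}. For the second, the subterm of $\ell\sigma$ at a
function position of $\ell$ is either a $\G$-normal form or compound. As $\ell$
is linear, every $\G$-reduct of $\ell\sigma$ therefore has the form $\ell\sigma'$
with $\sigma \tto_\G \sigma'$. It rewrites to $r\sigma' =_\G r\sigma$, so
$\ell\sigma \reach r\sigma$.

\item Define the \emph{head} of a live non-variable term to be the root symbol of
a compound $\G$-reduct, together with the $\approx$-classes of its arguments.
Such a reduct exists by Lemma~\ref{lem:productive}. By confluence of $\G$ and
Proposition~\ref{prop:live}(2), the head does not depend on the reduct and is
invariant under $=_\G$. It remains to show that it is preserved when one term of
a ground pair $(s_i,t_i)$ of an infinite run is replaced by the other. If this
happens below the root, the terms before and after are compound and the claim is
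clear. A replacement at the root reduces to that case by (\ref{eq:run}), for $j$
so large that $C_{ij}$ is not empty.

\item If $s \neq t$, take a run starting from the redex and the contractum, and
apply~(\ref{eq:run}). If the run ends trivially, then $s =_\G t$. If it ends
dead, the same holds by Lemmas~\ref{lem:core} and~\ref{lem:dead}. If it is
infinite, then $s \approx t$ by Lemma~\ref{lem:infinite}. Suppose it ends stably,
with $\ell\sigma \to r\sigma$. Instantiate just those variables $x$ for which
$x\sigma$ is dead, and rename each other $x$ to a variable of the class of
$x\sigma$. Since neither move applies, this yields a stable rule. \qed
\end{enumerate}
\end{proof}

\section{Confluence by counting threads}
\label{sec:threads}

By Lemma~\ref{lem:stable} it remains to study stable rules modulo $\approx$.

\subsubsection{Objects and patterns}
An \emph{object} is an $\approx$-class of live terms. By
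Lemmas~\ref{lem:productive} and~\ref{lem:stable}(2), an object is either a
variable or can be written uniquely as $f(a_1,\dots,a_n)$, where the $a_i$ are
$\approx$-classes of which at least one is an object. So objects unfold into
possibly infinite trees. The \emph{nodes} of an object are the root $\varepsilon$
and, in the second case, all $ip$ such that $a_i$ is an object and $p$ is a node
of $a_i$. Dead arguments thus carry no nodes. For a node $p$ of $a$, the
subobject $a|_p$ and the replacement $a[b]_p$, with $b$ of the same class as
$a|_p$, are defined by recursion on $p$.

A node $p$ of $a$ is \emph{open} if $a|_p$ is not ground, and a \emph{variable
node} if $a|_p$ is a variable. An object has finitely many variable nodes, and
every other node has a child. The nodes of $a\theta$ are the non-variable nodes
of $a$, and the $qw$ such that $a|_q$ is a variable $x$ and $w$ is a node of
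$x\theta$.

\begin{definition}
A \emph{step} $a \to b$ at a node $p$ is given by a stable rule $\ell \to r$ and
a substitution $\sigma$ with $a|_p = \ell\sigma$ and $b = a[r\sigma]_p$. Its
\emph{source pattern} in $a$ consists of the $pq$ with $q$ a non-variable node of
$\ell$. Its \emph{target pattern} in $b$ consists of the $pq$ with $q$ a
non-variable node of $r$.

A node of $a$ that is not at or below $p$ is a \emph{relative} of the same node
of $b$. If $\ell|_q = r|_{q'}$ is a variable, then the nodes $pqw$ of $a$ and
$pq'w$ of $b$ are \emph{relatives} too.
\end{definition}
The source pattern is finite and contains $p$, whereas the target pattern may be
infinite or empty. As stable rules are non-erasing, we have the following.
\begin{quote}
$(\ast)$ The nodes without relatives are exactly those in the two patterns. If a
node is open, or is a variable node, then so are its relatives.
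\end{quote}
Two steps from the same object \emph{overlap} if the node of one of them, the
inner step, is in the source pattern of the other, the outer step.

\begin{lemma}\label{lem:critical}
Let two steps from $a$ overlap, the outer one being at $p$. Then they have the
form $a[m\theta]_p \to a[s\theta]_p$ and $a[m\theta]_p \to a[t\theta]_p$ for steps
$m \to s$ and $m \to t$ such that $m$ is linear, every non-variable node of $m$
is in one of the two source patterns, and $s \leftrightarrow^= t$ as objects.
\end{lemma}
\begin{proof}
Let $\ell$ and $\ell'$ be the left-hand sides of the outer and the inner step,
renamed apart, with $\ell|_q\sigma \approx \ell'\sigma'$. Compare the terms
$\ell|_q$ and $\ell'$ from the root downwards. Where both have a non-ground
non-variable subterm, Lemma~\ref{lem:stable}(2) shows that the function symbols
agree and that the instantiated arguments are $\approx$-related. Where one has a
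ground subterm, that subterm is dead, so the other has a ground subterm too.
These two are $\G$-normal forms, hence equal by Lemma~\ref{lem:dead}. Where one
has a variable, the other has a non-ground term of the same class.

So the linear terms $\ell|_q$ and $\ell'$ have a class-preserving most general
unifier $\mu$, which superimposes them. The term $m = \ell\mu$ is linear, has
$a|_p$ as an instance, and its non-variable nodes are those of the two patterns.
The position $q$ is a function position of the left-hand side in $\R$ underlying
$\ell$, since $\ell|_q$ is neither ground nor a variable. So the two rules give
overlapping $\R$-steps from the term $m$. We conclude by one-step closedness and
Lemma~\ref{lem:stable}(3). \qed
\end{proof}

\subsubsection{Threads and links}
A \emph{conversion} is a sequence of objects $a_0,\dots,a_n$ with a given step
$\phi_i$, in either direction, between $a_{i-1}$ and $a_i$ for each $i$.

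\begin{definition}
A \emph{trace} is a sequence of nodes $e_i,\dots,e_j$ of $a_i,\dots,a_j$, with
$i \leqslant j$, in which consecutive nodes are relatives.
\begin{itemize}
\item A \emph{thread} is a trace of variable nodes from $a_0$ to $a_n$. The step
$\phi_i$ \emph{covers} it if $e_i$, or equivalently $e_{i-1}$, is at or below the
node of $\phi_i$. The \emph{weight} of the conversion is the number of pairs of a
step and a thread covered by it.
\item A \emph{link} is a trace $e_i,\dots,e_j$ such that $e_i$ is in the pattern
of $\phi_i$ in $a_i$, and $e_j$ is in the pattern of $\phi_{j+1}$ in $a_j$. The
conversion is \emph{separated} if all links consist of open nodes.
\end{itemize}
\end{definition}
The weight is finite. By $(\ast)$, every variable node lies on a thread, and a
trace with one open node has only open nodes. Informally, a conversion is
separated if no two steps touch the same ground material.

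We transform a peak $b \leftarrow a \to c$ inside a conversion in one of two
ways. If its steps overlap, \emph{merging} replaces it by the empty conversion or
single step between $a[s\theta]_p$ and $a[t\theta]_p$ obtained from
Lemma~\ref{lem:critical}. Otherwise, \emph{permuting} replaces it by the usual
valley. Steps at parallel nodes are swapped. If one step uses $\ell \to r$ and
the other lies in the value of a variable $x$ of $\ell$, the valley has on one
side a copy of the inner step for each occurrence of $x$ in $r$, and on the other
side a single step by $\ell \to r$.

\begin{example}
Take the rules of Example~\ref{exa:run}, ignoring classes. The critical peak from
$f(g(x))$ has two threads, each covered twice. Merging lowers its weight from $4$
to $2$. The peak from $d(g(x))$ that contracts $d$ and $g$ has four threads and
weight $8$. Permuting yields three steps, which cover $2$, $2$ and $4$ threads.
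\end{example}

\begin{lemma}\label{lem:transform}
Permuting or merging a peak in a separated conversion yields a separated
conversion. Permuting preserves its weight, and merging decreases it.
\end{lemma}
\begin{proof}
Let the peak consist of $\phi\colon a \to b$ and $\psi\colon a \to c$, with $b$
on the left, and let $\pi$ be the conversion replacing it. Call a node of $b$
\emph{caught} if it is in the target pattern of $\phi$ or is a relative of a node
in the source pattern of $\psi$. Define the caught nodes of $c$ symmetrically. A
trace from the pattern of a step on the left of $b$ to a caught node of $b$ is,
or extends to, a link of the old conversion, so it is open. The same holds on the
right of $c$. Hence the new conversion is separated if:
\begin{enumerate}
\item[(i)] there is no link between two steps of $\pi$;
\item[(ii)] a trace in $\pi$ from a node of $b$ or $c$ to a pattern of a step of
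$\pi$ starts at a caught node; and
\item[(iii)] if a trace crosses $\pi$ from $e$ in $b$ to $e'$ in $c$, then $e$ is
caught or $e$ and $e'$ have a common relative in $a$.
\end{enumerate}

\emph{Permuting.} The case of parallel steps is immediate. Otherwise let, by
symmetry, $\phi$ be above $\psi$. Then $\pi$ consists of the copies of $\psi$, at
parallel nodes, followed by a step $\phi'$ from $c$. The target pattern of $\phi$
is left in place by the copies and becomes the target pattern of $\phi'$. The
relatives in $b$ of the source pattern of $\psi$ become the source patterns of
the copies. Likewise, the target patterns of the copies trace to the target
pattern of $\psi$ in $c$, and the source pattern of $\phi'$ consists of the
relatives in $c$ of that of $\phi$. This gives (i) and (ii). Every other node of
$b$ reaches the same nodes of $c$ across $\pi$ as across the peak. It reaches
each by exactly one trace in both cases. That trace passes beneath $\phi'$ if and
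only if the old one passes beneath $\phi$, and beneath exactly one copy of $\psi$
if the old one passes beneath $\psi$, and beneath none otherwise. This gives
(iii) and shows that the weight is preserved.

\emph{Merging.} Write $b = a[s\theta]_p$ and $c = a[t\theta]_p$ as in
Lemma~\ref{lem:critical}. By the \emph{skeleton} of $b$ we mean the nodes $pq$
with $q$ a non-variable node of $s$, and similarly for $c$ and $t$. Skeleton
nodes are caught. Indeed, a non-variable node of $s$ outside the target pattern
of $m \to s$ is a relative of a non-variable node of $m$ outside its source
pattern, and that node is in the source pattern of $m \to t$.

Now (i) is trivial, and (ii) holds because the patterns of $\pi$ lie in the
skeletons. For (iii), let $e$ be outside the skeleton. If $e$ is not at or below
$p$, then $e' = e$ is also a node of $a$. Otherwise $e = pqw$ and $e' = pq'w$,
where $s|_q$ and $t|_{q'}$ are the same variable. This variable occurs in $m$ at
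a unique node $q''$, and $pq''w$ is a common relative of $e$ and $e'$.

Variable nodes are not in the skeletons. So inserting the common relative maps
the new threads injectively to the old ones. If $\pi$ covers a new thread, the
outer step of the peak covers its image. Hence no thread is covered more often
than its image. Finally, the node of the inner step lies in both source patterns.
It forms a link by itself, so it is open. There is thus an old thread covered by
both $\phi$ and $\psi$. Either it is not an image, or it is covered more often
than its preimage. So the weight decreases. \qed
\end{proof}

\begin{lemma}\label{lem:valley}
If there is a separated conversion between $b$ and $c$, then there is a separated
conversion of the form $b \tto \cdot \tfrom c$.
\end{lemma}
\begin{proof}
Call a step pointing to the right \emph{misplaced} if some step on its left
points to the left. We use lexicographic induction on the weight and the number
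of misplaced steps. If no step is misplaced we are done. Otherwise we move the
first misplaced step leftwards, by permuting, across the left-pointing steps
preceding it. If we meet an overlapping peak on the way, we merge it and conclude
by Lemma~\ref{lem:transform} and the induction hypothesis.

If we do not, the moving step is at each stage a block of steps at pairwise
parallel nodes, and this block crosses the next left-pointing step $\phi$ by
finitely many permutations. For if no step of the block is above $\phi$, they
cross $\phi$ one at a time without duplicating it. If one is above $\phi$, then
$\phi$ and its copies are parallel to all the others. In both cases the resulting
block is again at pairwise parallel nodes. At the end the weight is unchanged and
one step fewer is misplaced, so the induction hypothesis applies. \qed
\end{proof}

\subsubsection{The diamond property}
An arbitrary peak of reductions is not separated. We now single out reductions
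whose peaks become separated once their source is cut off deep enough.

For a ground object $a$, let $a^k$ be obtained by replacing the subobjects at the
nodes of depth $k$ by distinct variables of the same classes. Let $\sigma_k$ be
the substitution with $a^k\sigma_k = a$. Since every node of $a$ has a child,
\emph{all nodes of $a^k$ are open}. This is the purpose of the construction in
Section~\ref{sec:ground}.

\begin{definition}
A reduction is \emph{clean} if its source patterns consist of open nodes. For
ground objects we write $a \clean b$ if, for some $k$, there is a clean reduction
$a^k \tto b'$ with $b'\sigma_k = b$.
\end{definition}
Any larger $k$ will then do as well, since substituting non-ground objects for
variables keeps open nodes open.

\begin{lemma}\label{lem:lift}
If a reduction $b_0 \to \dots \to b_n$ is separated and $b_0\sigma$ is ground,
then $b_0\sigma \clean b_n\sigma$.
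\end{lemma}
\begin{proof}
Let $e$ be a node of $b_i$ in the source pattern of the step from $b_i$. There is
a trace from a node of $b_0$ to a node at or below $e$. If $e$ is open, take part
of a thread through a variable node below it. If not, follow the relatives of $e$
backwards. They never lie in a target pattern, as that would give a link that is
not open, so by $(\ast)$ we arrive in $b_0$. Fix one such trace for each $i$ and
$e$. These are also traces of the instantiated reduction
$a_0 \to \dots \to a_n$, where $a_i = b_i\sigma$.

Let $M$ bound the depths of the finitely many nodes in these traces and in the
source patterns, and take $k > M + n\delta$. By induction on $i$ we construct a
reduction $a_0^k = c_0 \to \dots \to c_n$, using the same rules at the same
nodes, such that $c_i\sigma_k = a_i$ and all variable nodes of $c_i$ have depth
at least $k - i\delta$. Given $c_i$, the nodes of $a_i$ of depth at most $M$ are
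non-variable nodes of $c_i$, with the same function symbols and dead arguments.
They include the next source pattern, so by left-linearity the next rule applies
to $c_i$. It moves variable nodes up by at most $\delta$ levels.

The chosen traces are traces of this reduction too. They start at nodes of
$a_0^k$, which are open. So each node $e$ of a source pattern has an open node at
or below it, and is itself open. Thus the reduction is clean. \qed
\end{proof}

\begin{lemma}\label{lem:confluent}
The step relation on ground objects is confluent.
\end{lemma}
\begin{proof}
A single step has no links, so ${\to} \subseteq {\clean}$ by
Lemma~\ref{lem:lift}. Also ${\clean} \subseteq {\tto}$. It therefore suffices to
show that $\clean$ has the diamond property.

Let $a \clean b$ and $a \clean c$. For large $k$ there are clean reductions
$b' \tfrom a^k \tto c'$ with $b'\sigma_k = b$ and $c'\sigma_k = c$. Of any two
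steps in this conversion, the left one points to the left or the right one points
to the right. So every link has an end in a source pattern, and the conversion is
separated. Lemma~\ref{lem:valley} gives a separated conversion
$b' \tto a' \tfrom c'$. Its two halves are separated, so
$b \clean a'\sigma_k$ and $c \clean a'\sigma_k$ by Lemma~\ref{lem:lift}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We have $s_* \equiv t_*$. If $s_*$ is dead, the two terms are joinable by
Lemma~\ref{lem:dead} and confluence of $\G$. Otherwise an $\E_0$-conversion
between them consists of $\R$-steps between live terms of $U_0$. By
Lemma~\ref{lem:stable}(3) it gives a conversion between ground objects. By
Lemma~\ref{lem:confluent} the objects of $s_*$ and $t_*$ have a common reduct,
say the object of the term $u$. Lemma~\ref{lem:stable}(1) yields $s_* \reach u$
and $t_* \reach u$. So $s_*$ and $t_*$ have $\R$-reducts that are
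$\G$-convertible, and these are joinable by confluence of $\G$. \qed
\end{proof}

\section{Conclusion and future work}

For finite left-linear non-erasing systems, closing each critical pair by at most
one step ensures confluence, whatever the direction of that step. A finite
counterexample to L\'evy's second or third question must therefore have an
erasing rule, in addition to a rule that is not right-linear.

Our proof leaves three cases open. For erasing rules it breaks in two places: a
step may lead from a live term to a dead one, which invalidates
Lemma~\ref{lem:dead}, and an open node may have a ground relative, which
invalidates $(\ast)$. For parallel closing steps, as in the first question, a run
becomes a tree, and one rule of a basis may have to be replaced by several. For
left-hand sides of unbounded depth, which can arise in the limit of a divergent
completion, an infinite run need not move downwards, so the proof of
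Lemma~\ref{lem:infinite} does not apply. We know no counterexample in any of
these cases.

\end{document}
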